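# Small tasks cannot replace large ones: mixed linear regression with task-specific covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning tries to replace a few large training sets by many small ones. For separated mixtures of $k$ linear regressions with isotropic covariates, Kong et al. showed that tasks with $\tilde O(\sqrt k)$ examples suffice in polynomial time. They asked for a polynomial-time algorithm when the covariance changes from task to task.

We show that the exchange breaks down in this setting. Let every task have Gaussian covariates with its own covariance, of condition number at most $\kappa$. Statistically, $O(\log k)$ examples per task are enough. But if continuous LWE is exponentially hard, every polynomial-time learner needs $\kappa^{\Omega(1)}$ examples per task just to predict better than the constant zero. This holds however many tasks are available, and for a number of components that depends only on the exponent of the running time. Conversely, $O(k\kappa)$ examples per task suffice in polynomial time.

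For statistical query algorithms we prove an unconditional lower bound of $d^{\Omega(\sqrt k/\log k)}$ in dimension $d$. It holds for orthonormal regression vectors and tasks of size polynomial in $d$.

## 1 Introduction

Many learning problems arrive as a large collection of small, related tasks, with one task per patient, user or device. Meta-learning rests on the hope that the number of tasks can make up for their size. Kong, Somani, Song, Kakade and Oh [18] proved this for $d$-dimensional linear regressions whose regression vectors take $k$ separated values. When the covariates are isotropic, their polynomial-time algorithm needs no task with more than $\tilde O(\sqrt k)$ examples.

Different tasks seldom share an input distribution, and a task with far fewer than $d$ examples cannot be whitened on its own. Kong et al. therefore posed the problem of meta-learning in polynomial time from small tasks with different covariances. Jain et al. [16] solved the case in which all tasks of one component have nearly the same covariance.

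We study the case in which every task has its own covariance $\Sigma$, with $I\preceq\Sigma\preceq\kappa I$. This creates no statistical difficulty: tasks with $O(\log k)$ examples suffice for every $\kappa$. One might expect that an efficient algorithm pays only a further factor of $\mathrm{poly}(k)$, as in the isotropic case. Our main result is that no function of $k$ is enough.

**Corollary 1.1** (Special case of Theorem 1 and Proposition 4, informal). *Assume that continuous LWE is exponentially hard, and let $f$ be any function. A meta-learner that runs in time $f(k)\,\mathrm{poly}(d,\kappa)$ and uses tasks with at most*
$$f(k)\cdot\kappa^{o(1)}\cdot\mathrm{polylog}(d)$$
*examples predicts, on some instances, no better than the constant zero. Tasks with $O(k\kappa)$ examples suffice in polynomial time.*

The required task size is thus independent of $\kappa$ without computational limits, and polynomial in $\kappa$ with them. The model in our lower bound is exactly specified, with Gaussian covariates, independent Gaussian noise, equal weights and no corrupted data. The learner may use any form of predictor.

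The proof turns the covariance of a task into a ciphertext and the regression vectors into decryption keys. The first construction of this kind has singular covariances, and adding noise to them leaks the keys. Our main technical tool removes this leak. It is a random linear function that, on a small task, imitates independent noise up to superpolynomially small error.

## 2 Problem formulation and notations

### 2.1 Linear regression with task-specific covariances

An *instance* consists of unit vectors $w_1,\dots,w_k\in\mathbb R^d$ and a distribution over pairs $(i,\Sigma)$, where $i\in[k]$ and $I\preceq\Sigma\preceq\kappa I$. A *task* draws one hidden pair and then independent examples
$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle w_i,x\rangle+\xi,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }x.$$
We write $p_i$ for the probability of component $i$. As in [16, 21], the covariance may depend on the component.

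A learner with *task size* $t$ may draw any number of tasks with $t$ examples each. Since it may ignore examples, this covers every pool of light and heavy tasks of size at most $t$. It then receives a new task of $t$ examples whose last label $y$ is withheld, and returns a prediction $\hat y$. It may also return the projector $P$ onto a subspace of dimension at most $t$, as an estimate of the span of the $w_i$.

**Definition 2.1.** Consider a sequence of random instances with $d\to\infty$, and scales $\rho$ such that $y/\rho$ converges in law to $\mathcal N(0,1)$. A learner is *blind* on this sequence if $\max_i\|Pw_i\|\to0$ in probability and, for every fixed $\lambda>0$,
$$\mathbb P\big[|\hat y-y|\le\lambda\rho\big]\le\mathbb P\big[|y|\le\lambda\rho\big]+o(1).$$

In particular, a blind learner has mean squared error at least $(1-o(1))\rho^2$.

### 2.2 Models of computation

Running time counts operations on real numbers and draws of Gaussian variables. Our assumption concerns the continuous learning with errors (CLWE) problem of Bruna, Regev, Song and Tang [5]. For a secret $s$ uniform on the unit sphere of $\mathbb R^\nu$, a CLWE sample is a pair $(a,\vartheta)$ with
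$$a\sim\mathcal N(0,I_\nu),\qquad \vartheta=\sqrt{8\pi\nu}\,\langle s,a\rangle+\mathcal N(0,\pi/2)\pmod{2\pi}.$$
In a null sample, $\vartheta$ is uniform and independent of $a$.

**Assumption 1.** There is $c_0>0$ such that every algorithm running in time $2^{c_0\nu}$ distinguishes a stream of CLWE samples from a stream of null samples with advantage at most $2^{-c_0\nu}$, for all large $\nu$.

In the notation of [5], the parameters are $\gamma=2\sqrt\nu$ and $\beta=1/2$. They lie in the range where that paper gives a quantum reduction from worst-case lattice problems with polynomial approximation factors.

A *statistical query* (SQ) learner [17] does not see training tasks. It submits functions of an entire task, with values in $[-1,1]$, and an oracle returns their expectations up to an additive *tolerance*. The learner does see the examples of the new task, and its computation is unlimited.

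**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Total variation distance is abbreviated TV.

## 3 Construction

The hard instances are built in three steps: *linear decryption*, *masking* and *cancellation*. We explain them here and give the details in Section 5.

### 3.1 Intuitions behind the construction

**Linear decryption.** Give each task a fresh random vector $b_0\in\mathbb R^m$, with $m\gg t$, and let its labels be $\langle b_0,g\rangle$ for Gaussian $g$. These labels cannot be predicted from $t$ examples. Let the covariate be $x=\Phi g$, where the matrix $\Phi$ is an encryption of $b_0$ with $\Phi^\top u=b_0$. The task is then a Gaussian linear regression whose regression vector is the key $u$.

Such a scheme cannot always decrypt correctly, because least squares would break it. It can be correct with probability $1-1/m$. We therefore encrypt under $k$ independent keys and assign the task to a key that works. All keys fail with probability at most $m^{-k}$, which is too rare for the learner to observe.

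**Masking.** So far the covariance has rank at most $m$. Adding isotropic noise $\zeta$ to $x$ adds $\langle u,\zeta\rangle$ to the label, which reveals $u$. Adding noise only on $u^\perp$ reveals $u$ as the missing direction. Instead we fill that direction with a linear function $\langle b,g'\rangle$ of $m$ further Gaussians, chosen so that $t$ examples cannot tell it from noise.

**Cancellation.** The imitation noise is described by the $m$ numbers in $b$, so encrypting $-b$ removes it from the label. Given the data, however, $b$ depends on the key. We show that this circularity is harmless against SQ learners. Against general algorithms, we encrypt $-b$ under a second key that carries much less weight in the regression vector. That key needs its own mask, which a third key cancels, and so on. After a constant number of levels, the remainder disappears in the label noise.

## 4 Main results

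Proofs are in Appendices A, B and C.

### 4.1 Lower bounds

**Theorem 1** (All algorithms). *Suppose Assumption 1 holds. For every $C\ge2$ there are constants*
$$k=C^{O(C)},\qquad \delta=\Omega\big(1/(C\log^2C)\big),$$
*and a sequence of random instances with $d\to\infty$, $\kappa=d$, $p_i=1/k$ and $\rho\ge d^{1/4}$, on which every learner with running time $d^C$ and task size $d^\delta$ is blind.*

Some regression vectors in Theorem 1 are very close to one another. The next theorem shows that separation does not rescue SQ learners. It needs no assumption and far fewer components.

**Theorem 2** (Statistical queries). *For every $C\ge2$ there are constants*
$$k=O(C^2\log^2C),\qquad \delta=\Omega\big(1/(C\log^2C)\big),$$
*and a sequence of random instances with $d\to\infty$, $\kappa=d$, $p_i=1/k$ and $\rho\ge d^{1/4}$, with the following properties.*

1. *The vectors $w_1,\dots,w_k$ are orthonormal.*
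2. *Every task $(i,\Sigma)$ has $\|w_i\|_\Sigma\le2\rho$, and $\|w_i-w_j\|_\Sigma\ge\rho/2$ for all $j\ne i$.*
3. *For some oracle of tolerance $d^{-C}$, every SQ learner with task size $d^\delta$ that makes at most $d^C$ queries is blind.*

**Remark 4.1** (Separation). The isotropic guarantee of [18] depends on the separation relative to the size of the labels. By property 2, this ratio is bounded below in the norm of every task. Solving for $C$ shows that the SQ cost is nevertheless $d^{\Omega(\sqrt k/\log k)}$.

**Remark 4.2** (Dependency on $\kappa$). The choice $\kappa=d$ is a normalization. Fix $\alpha>0$, apply either theorem with exponent $(C+2)/\alpha$, and append independent standard Gaussian coordinates. This gives the lower bound with $\kappa\le d^\alpha$, $\rho\ge\kappa^{1/4}$ and task size $\kappa^{\Omega(1)}$.

**Remark 4.3** (Shared representations). All tasks share a linear representation of constant rank $k$. Both theorems therefore also apply to meta-learning a shared subspace [24] under task-specific covariances.

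**Remark 4.4** (One dominant component). Theorem 1 also holds with $p_1\ge1-d^{-\delta}$ in place of equal weights; see the end of its proof. A vanishing fraction of other, well-specified tasks can thus hide a single regression vector.

### 4.2 Upper bounds

Two elementary bounds complete the picture. The first shows that the obstacle is computational. The second shows that a polynomial in $\kappa$ is the correct order of growth.

**Proposition 3** (Unlimited computation). *Let $\epsilon\in(0,1/2)$. Given $O(dk\log(2k)/\epsilon^2)$ tasks of size $O(\log(k/\epsilon))$, one can return, for a new task $(i,\Sigma)$ of that size, a vector with $\|\hat w-w_i\|_\Sigma^2\le3$ with probability at least $1-\epsilon$.*

**Proposition 4** (Polynomial time). *Let $\epsilon\in(0,1/2)$. There is a learner with running time $\mathrm{poly}(d,k,\kappa,1/\epsilon)$ and task size $O(k\kappa/\epsilon^2)$ that, with probability $0.9$ over training, achieves $\mathbb E(\hat y-y)^2\le1+\epsilon$.*

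## 5 Details of the construction and the analyses

Fix $C$, and let $\eta\in(0,1/100)$ solve $\eta\log(1/\eta)=c_2/C$. Let $\nu\to\infty$ through even integers, and set
$$m=\lceil2^{\eta^2\nu/4}\rceil,\qquad t=\lfloor\sqrt m\rfloor,\qquad k_0=\lceil8/\eta^2\rceil,$$
$$K_0=\lceil2^{c_1\eta\log(1/\eta)\nu}\rceil,\qquad K=K_0^6,\qquad d=K^{20}.$$
Here $c_1$ is a large absolute constant, and $c_2$ is then chosen small enough that $d^C\le2^{\nu/8}$. For Theorem 1 we also take $c_2$ small enough that the running times $d^{C+O(1)}$ below are at most $2^{c_0\nu/2}$.

With these choices $k_0=O(C^2\log^2C)$ and $m^{-k_0}\le2^{-2\nu}$. Also $t\ge d^\delta$ for some $\delta=\Omega(1/(C\log^2C))$.

All statements are for large $\nu$, and *negligible* means $2^{-\omega(\nu)}$. Multiplicative constants may depend on $C$, but exponents written $O(1)$ are absolute.

### 5.1 Linear decryption

A *pad* is a random pair $(a,r)$ whose law depends on a secret $s$. Each secret has a *window*, a set of typical values of $a$. We use two kinds of pad.

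- **Lattice pad.** Take a CLWE sample and put $r=\cos\vartheta$. The window is $|\langle s,a\rangle|\le\eta\sqrt\nu$. A null pad comes from a null sample.
- **Parity pad.** The secret is a uniform subset $s\subset[\nu]$ of size $\nu/2$. The vector $a$ is uniform on $\{\pm1\}^\nu$, and $r=\chi_s(a)=\prod_{j\in s}a_j$. The window is $|\sum_{j\in s}a_j|\le\eta\nu$. In a null pad, $r$ is an independent uniform sign.

In both cases $a$ misses the window with probability at most $2e^{-\eta^2\nu/2}$.

**Lemma 5.1** (Pads). *There is a map $\phi$ into at most $K_0$ dimensions, with $\|\phi(a)\|\le K_0$ whenever $\|a\|^2\le26\nu$. For each secret there are vectors $f_s,f'_s$ of norm at most $K_0$ such that:*

1. *Conditioned on the window, $r\langle f_s,\phi(a)\rangle$ lies in $[-5,5]$ and has mean $1+o(1)$.*
2. *The joint law of this variable, of $\|a\|$ and of the window event does not depend on $s$.*
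3. *For the parity pad, $\langle f'_s,\phi(a)\rangle$ is zero on the window and at least one elsewhere.*

A *key* for messages in $\mathbb R^{m'}$, where $m'\le2m$, has an independent secret $s_e$ for each *slot* $e\in[m']\times[\nu^2]\times[\nu^2]$. It also contains a uniform unit vector $\bar u\in\mathbb R^m$, which encryption does not use. Put $\gamma_q=\frac12m^3(3/4)^{q-1}$.

**Algorithm 1** (Encryption of $v$). For each $p\in[m']$, set $R\gets v_p$ and run the following *stages* $q=1,\dots,\nu^2$.

1. Set $\sigma\gets\operatorname{sign}(R)\in\{\pm1\}$.
2. For each slot $e=(p,q,\cdot)$, draw a fresh pad $(a_e,r_e)$ with secret $s_e$. Publish $(a_e,c_e)=(a_e,\sigma r_e)$.
3. Let $X_{p,q}$ be the average of $r_e\langle f_{s_e},\phi(a_e)\rangle$ over these slots. Set $R\gets R-\gamma_q\sigma X_{p,q}$.

The published pairs form the *ciphertext*. A *null ciphertext* consists of independent null pads.

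Let $\tilde u$ be the concatenation of all $f_{s_e}$ and $f'_{s_e}$. The *decryption vector* is the unit vector
$$u=\Big(\tilde u/K_0^3,\ \big(1-\|\tilde u\|^2/K_0^6\big)^{1/2}\,\bar u\Big)\in\mathbb R^D.$$
We identify $\bar u$ with $(0,\bar u)$.

A ciphertext determines a matrix $\Phi\in\mathbb R^{D\times m'}$ and a vector $\psi\in\mathbb R^D$, without reference to the key. For each slot $e=(p,q,\cdot)$, column $p$ of $\Phi$ holds $K_0^3\gamma_q\nu^{-2}c_e\phi(a_e)$ in the position of $f_{s_e}$. The vector $\psi$ holds $K_0^3\phi(a_e)$ in the position of $f'_{s_e}$. All other entries are zero.

A ciphertext is *clean* if every $a_e$ lies in its window. It is *regular* if every $\|a_e\|^2\le26\nu$ and, in case it is clean, every $X_{p,q}\in[\frac12,\frac32]$.

**Lemma 5.2** (Linear decryption).

1. *A ciphertext is clean with probability at least $1-1/m$, and regular with probability at least $1-2^{-2\nu}$. The joint law of these events depends on neither the key nor the message.*
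2. *We have $D\le K$ and $\|u-\bar u\|=o(1)$. A regular ciphertext has $\|\Phi\|,\|\psi\|\le K$. If it is also clean and $\|v\|_\infty\le m^3$, then $\|\Phi^\top u-v\|$ is negligible.*
3. *With parity pads, $\langle u,\psi\rangle=0$ for a clean ciphertext, and $\langle u,\psi\rangle\ge1$ otherwise.*
4. *With lattice pads, suppose Assumption 1 holds. An algorithm that runs in time $2^{c_0\nu/2}$, knows $\bar u$ and chooses the messages has advantage $o(1)$ in distinguishing encryptions under a random key from null ciphertexts.*

**Time complexity:** encryption and the computation of $u,\Phi,\psi$ take time $K^{O(1)}$.

### 5.2 Masking

A *mask* on $\mathbb R^{D'}$, where $D'=O(K)$, is a random triple $(\Gamma,b,B)$. Here $0\prec\Gamma\preceq I_m$ and $b\in\mathbb R^m$. The matrix $B\in\mathbb R^{D'\times m}$ is independent of them and has independent $\mathcal N(0,m^4)$ entries.

The mask is drawn once per task. Each example then draws $g\sim\mathcal N(0,\Gamma)$ and $z\sim\mathcal N(0,I_{D'})$. For a unit vector $u$, define
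$$\zeta=z+Bg,\qquad \zeta^u=(I-uu^\top)\zeta+\langle b,g\rangle u.$$
We call the mask *regular* if $\|b\|\le m^3$, $b^\top\Gamma b\ge1$ and $\|B\|\le K^2$.

**Lemma 5.3** (Masking). *There is a law for $(\Gamma,b)$ under which the mask is regular except with negligible probability, and the following holds for every unit vector $u$. When the mask is hidden, the laws of $t$ examples $(g,\zeta)$ and of $t$ examples $(g,\zeta^u)$ are at negligible TV distance.*

The lemma gives the observer $g$. Even so, the observer cannot detect that $\langle u,\zeta^u\rangle$ is an exact linear function of $g$.

**Time complexity:** the pair $(\Gamma,b)$ can be sampled in time $m^{O(1)}$, up to negligible error.

### 5.3 Assembling an instance

Both lower bounds use two further lemmas. The first certifies the condition number. The second describes the experiment to which we compare the real one. Put $\Lambda=4K^6$.

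**Lemma 5.4** (Conditioning). *Let $x=Mg+\Pi z$, where $\Pi$ projects onto the complement of a subspace $U$. Let $z$ be standard Gaussian, and let $g$ be an independent centered Gaussian with covariance at most $I$. Suppose $\|M\|\le K^3$ and $\operatorname{Var}\langle v,x\rangle\ge K^{-6}\|v\|^2$ for all $v\in U$. Then $I\preceq\operatorname{Cov}(\Lambda x)\preceq dI$.*

**Lemma 5.5** (Null experiment). *Suppose that each task has labels*
$$y=\pm(\rho/\sqrt m)\langle b_0,g_0\rangle+\xi,\qquad \rho\to\infty.$$
*Here $g_0\sim\mathcal N(0,I_m)$ is fresh for each example, and $b_0\sim\mathcal N(0,I_m)$ is fresh for each task and independent of all $g_0$ and all covariates. Then $y/\rho$ converges in law to $\mathcal N(0,1)$, and every learner with task size $t$ satisfies the prediction bound in Definition 2.1. If $\bar u$ is uniform on the unit sphere of a fixed $m$-dimensional subspace and independent of the data, then $\mathbb E\|P\bar u\|^2=o(1)$.*

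## 6 Related Work

**Table 1.** Largest task size used, for constant accuracy, balanced weights and, where required, constant separation.

| Reference | Covariance | Task size | Running time |
|---|---|---|---|
| Kong et al. [18] | identity | $\tilde O(\sqrt k)$ | polynomial |
| Cao, Qi and Wang [7] | identity, Gaussian | $1$ | polynomial, for density estimation |
| Li and Liang [21] | one per component | $1$ | exponential in $k$ |
| Jain et al. [16] | one per component, $\kappa=O(1)$ | $\tilde O(\sqrt k)$ | polynomial |
| Theorem 1 | one per task | $f(k)\kappa^{o(1)}$ | not polynomial, under Assumption 1 |
| Proposition 4 | one per task | $O(k\kappa)$ | polynomial |

**Mixed linear regression.** With isotropic Gaussian covariates, the need for heavy tasks has steadily receded. Sum-of-squares methods trade their size against their number [19]. Implicit moment estimation learns the joint law from single examples in polynomial time [7, 10]. Our results show that this progress cannot extend to task-specific covariances with a growing condition number.

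**Robust and list-decodable regression.** Batches make list-decodable regression tractable when the genuine batches share a distribution [9, 11]. With single examples the problem is SQ-hard [13]. Adil et al. [1] study how the condition number limits efficient robust regression from single examples. In our instances every task is an uncorrupted Gaussian regression, and its size is far larger than any function of the number of components.

**Techniques.** Approximating a hard periodic function by a polynomial on a window, and then passing to monomial features, underlies the hardness results for halfspaces of Daniely [8], Diakonikolas et al. [12] and Tiegel [23]. Alman and Williams [2] use a related idea to bound matrix rigidity. Avoiding circularity through a chain of keys comes from leveled homomorphic encryption [4]. Our SQ argument uses the correlation method of [14].

Verzelen and Gassiat [25] and Kong and Valiant [20] showed that an unknown covariance makes signal and noise hard to separate in one small dataset. Lemma 5.3 gives an explicit form of this phenomenon with superpolynomially small error, so it survives polynomially many tasks.

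Proposition 4 combines greedy low-rank optimization [22] with the cross-moment estimator of [18]. See also [6] for efficient representation learning across tasks.

## 7 Discussion

When every task has its own covariance, the number of tasks compensates for their size statistically but not computationally. Polynomial-time meta-learning requires tasks that are polynomially large in the condition number, and such tasks suffice.

Theorem 1 covers all algorithms but is conditional and provides no separation. Theorem 2 is unconditional and has well-separated components, but covers only SQ learners. Combining the two by our method would require security for messages that depend on the key.

Our lower bounds need $\kappa$ to grow. They also leave a gap in the exponent: time $d^C$ requires tasks of size $\kappa^{\Omega(1/(C\log^2C))}$, while Proposition 4 is linear in $\kappa$. We do not know whether tasks of size $\mathrm{poly}(k)\,\kappa^\delta$ suffice in polynomial time for every fixed $\delta>0$.

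## Appendix

Below, $\approx$ relates two linear functions of the Gaussians of one example whose difference has negligible standard deviation, given the task. We also use the fact that shifting the mean of $\mathcal N(0,I_t)$ by $\mu$ changes its law by at most $\|\mu\|$ in TV distance.

## A Proof of Theorem 1

**The instance.** Choose a constant $\ell=O(C)$ with $K^{\ell-1}\ge2^{2\nu}$. Take $\ell$ *levels* of coordinates, each consisting of $k_0$ blocks $\mathbb R^D$. For block $j$ of level $l$, draw an independent lattice key for messages of length $m$, and place its decryption vector $u_{l,j}$ in that block.

There are $k=k_0^\ell=C^{O(C)}$ components, indexed by $\mathbf i\in[k_0]^\ell$:
$$w_{\mathbf i}=c_*\sum_{l=1}^{\ell}K^{1-l}u_{l,i_l},\qquad c_*=\Big(\sum_{l=1}^\ell K^{2-2l}\Big)^{-1/2}=1-o(1).$$
A task is generated as follows.

1. Draw $b_0\sim\mathcal N(0,I_m)$ and put $\Gamma_0=I$. Draw an independent mask $(\Gamma_l,b_l,B_l)$ on each level $l\in[\ell]$.
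2. For each $l$, encrypt $-b_{l-1}$ under each of the $k_0$ keys of level $l$, and stack the resulting matrices into $\Phi_l$. Choose $i_l$ uniformly among the clean ciphertexts, or among all of them if none is clean. Put $u_l=u_{l,i_l}$.
3. For each example, draw independent $g_l\sim\mathcal N(0,\Gamma_l)$ for $0\le l\le\ell$, and set level $l$ of $x$ to
$$x_l=K\Phi_lg_{l-1}+\zeta_l^{u_l}.$$

The covariate is $\Lambda x$, padded to dimension $d$ with independent standard Gaussians. The label is $\langle w_{\mathbf i},\Lambda x\rangle+\xi$.

Call the outcome of steps 1 and 2 *good* if $m/2\le\|b_0\|^2\le2m$, all masks and ciphertexts are regular, and every level has a clean ciphertext. By Lemmas 5.2 and 5.3, this fails with probability $O(2^{-2\nu})$ for every choice of keys. The instance is defined by conditioning on a good outcome.

Given that outcome, the examples are independent draws from a Gaussian linear model. By Lemma 5.2(1) and symmetry, $\mathbf i$ is uniform.

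**The condition number.** Fix a good outcome. The variables $S_l=\langle b_l,g_l\rangle$, $0\le l\le\ell$, are independent and have variance at least one. By Lemma 5.2(2),
$$\langle u_l,x\rangle\approx S_l-KS_{l-1}.\tag{1}$$
We have $x=Mg+\Pi z$ with $U=\operatorname{span}(u_1,\dots,u_\ell)$ and $\|M\|=O(K^2)$.

For $v=\sum_l\alpha_lu_l$, equation (1) expresses $\langle v,x\rangle$ as a combination of the $S_l$. By the triangle inequality, its coefficient vector has norm at least $(K-1)\|\alpha\|$. Hence $\operatorname{Var}\langle v,x\rangle\ge\|v\|^2$, and Lemma 5.4 gives $I\preceq\Sigma\preceq dI$ for every task.

**The labels.** The weighted sum of (1) telescopes:
$$\langle w_{\mathbf i},x\rangle\approx c_*\big(-KS_0+K^{1-\ell}S_\ell\big).$$
The standard deviation of $\Lambda K^{1-\ell}S_\ell$ is at most $4K^72^{-2\nu}$. We may therefore replace the labels by
$$y=-c_*K\Lambda S_0+\xi\tag{2}$$
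and drop the conditioning, at a TV cost of at most $2^{-\nu}$ per task. The learner sees at most $d^C$ tasks, so the total cost is $o(1)$. Put $\rho=c_*K\Lambda\sqrt m\ge d^{1/4}$.

**Removing the keys.** For $0\le j\le\ell$, let $\mathcal H_j$ be the unconditioned experiment with labels (2), in which every level $l>j$ uses null ciphertexts and uses $\zeta_l$ in place of $\zeta_l^{u_l}$. We have shown that the real experiment is within $o(1)$ of $\mathcal H_\ell$.

Consider an event that can be tested in time $d^{O(1)}$ from the learner's output, the withheld label and the vectors $\bar u$ of the keys. We show in two steps that its probability changes by $o(1)$ from $\mathcal H_j$ to $\mathcal H_{j-1}$.

First, $b_j$ is not encrypted anywhere in $\mathcal H_j$. The mask of level $j$ therefore affects a task only through the $t$ pairs $(g_j,\zeta_j^{u_j})$. The direction $u_j$ is independent of that mask and of its Gaussians. Conditioning on all other randomness and applying Lemma 5.3, we replace $\zeta_j^{u_j}$ by $\zeta_j$ in every task, at negligible total cost.

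After this replacement, neither $i_j$ nor $u_j$ is used. The secrets of level $j$ serve only to encrypt the vectors $-b_{j-1}$. The rest of the experiment, including the learner and the test, can be run without these secrets in time $d^{C+O(1)}\le2^{c_0\nu/2}$. Applying Lemma 5.2(4) to each of the $k_0$ keys replaces their ciphertexts by null ones. The result is $\mathcal H_{j-1}$.

In $\mathcal H_0$, the vector $b_0$ appears only in the labels, and the data are independent of all keys. Lemma 5.5 applies. Its conclusions transfer to the real experiment through the events $\{|\hat y-y|\le\lambda\rho\}$ and $\{\max_j\|P\bar u_{1,j}\|>\lambda\}$. Since $\|w_{\mathbf i}-\bar u_{1,i_1}\|=o(1)$, the learner is blind. $\square$

The uniform choice of $i_l$ was used only to obtain equal weights. If we choose the first clean ciphertext instead, component $(1,\dots,1)$ has weight $1-O(1/m)\ge1-d^{-\delta}$. This proves Remark 4.4.

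### A.1 Proof of Lemma 5.1

Let $L=\lceil30\eta\nu\rceil$ and $\phi(a)=(a^\alpha/\sqrt{\alpha!})_{|\alpha|\le L}$, indexed by multi-indices. It has $\binom{\nu+L}{L}$ entries. When $\|a\|^2\le26\nu$,
$$\|\phi(a)\|^2=\sum_{j\le L}\frac{\|a\|^{2j}}{j!}\le(26e\nu/L)^L.$$
Both quantities are $2^{O(\eta\log(1/\eta)\nu)}$, with an absolute constant in the exponent.

*Lattice pad.* Let $\omega=\sqrt{8\pi\nu}$, and let $T$ be the degree-$L$ Taylor polynomial of the cosine. Put $f'_s=0$, and define $f_s$ by
$$\langle f_s,\phi(a)\rangle=2e^{\pi/4}\,T(\omega\langle s,a\rangle).$$
The multinomial theorem gives $\|f_s\|\le5\|\phi(\omega s)\|\le K_0$.

On the window, $|\omega\langle s,a\rangle|\le L/(2e)$, so the Taylor error is at most $2^{-L}$. This gives the bound of $5$. Since $\mathbb E[r\mid a]=e^{-\pi/4}\cos(\omega\langle s,a\rangle)$, the conditional mean is
$$2\,\mathbb E\cos^2(\omega\langle s,a\rangle)+o(1)=1+o(1).$$

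*Parity pad.* Let $N$ count the indices $j\in s$ with $a_j=-1$. It is an affine function of $a$, and the window has the form $n_0\le N\le n_0+J$ with $J\le\eta\nu$. Consider the polynomials
$$(-1)^{n_0}\sum_{j=0}^J(-2)^j\binom{N-n_0}{j}\qquad\text{and}\qquad\binom{N-n_0}{J+1}^2.$$
By the binomial theorem, the first equals $(-1)^N=r$ on the window. The second takes nonnegative integer values and vanishes exactly on the window.

Both have degree at most $L$. Since $|\binom{N-n_0}{j}|\le\binom{2\nu}{j}$, both are bounded by $K_0$ on the cube. Let $f_s$ and $f'_s$ be their multilinear coefficient vectors. Parseval's identity bounds their norms by $K_0$.

Property 2 follows from invariance under rotations for the lattice pad, and under permutations for the parity pad. $\square$

### A.2 Proof of Lemma 5.2

(1) There are at most $2m\nu^4\le K_0$ slots. Some slot misses its window with probability at most $4m\nu^4e^{-\eta^2\nu/2}\le1/m$.

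Each event $\|a_e\|^2>26\nu$ has probability at most $e^{-3\nu}$. Conditioned on a clean ciphertext, the pads remain independent. Lemma 5.1 and Hoeffding's inequality then give $X_{p,q}\in[\frac12,\frac32]$ except with probability $e^{-\Omega(\nu^2)}$. A union bound proves the claim on regularity.

Both events depend only on the pads, so the last assertion follows from Lemma 5.1(2).

(2) We have $D\le2K_0^2+m$, $\|\tilde u\|\le K_0^2$ and $\gamma_q\le K_0$. These imply the bounds on $D$ and $u-\bar u$, and they bound $\|\Phi\|_F$ and $\|\psi\|$ by $K_0^6$.

Suppose $|R|\le2\gamma_q$ before stage $q$, which holds for $q=1$. If $X_{p,q}\in[\frac12,\frac32]$, the new residual has absolute value
$$\big||R|-\gamma_qX_{p,q}\big|\le\tfrac32\gamma_q=2\gamma_{q+1}.$$
The final residual is therefore at most $m^3(3/4)^{\nu^2}$ in absolute value. By construction it equals $v_p-(\Phi^\top u)_p$.

(3) We have $\langle u,\psi\rangle=\sum_e\langle f'_{s_e},\phi(a_e)\rangle$. Apply Lemma 5.1(3).

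(4) Replace the slots by null pads one at a time, in all ciphertexts at once, in decreasing order of the stage. When we reach slot $e=(p,q,\cdot)$, the later stages are already null, so $X_{p,q}$ is not needed. The sign $\sigma$ of stage $q$ depends only on the message and the earlier stages.

A reduction can thus choose all other secrets itself and fill slot $e$ with $(a,\sigma\cos\vartheta)$, using a fresh challenge sample for each ciphertext. CLWE samples give the real slot. Null samples give a null pad, because $\cos\vartheta$ is then symmetric and independent of everything else. The reduction runs in time at most $2^{c_0\nu}$, so the total advantage is at most $K_02^{-c_0\nu}=o(1)$. $\square$

### A.3 Proof of Lemma 5.3

Put $\tau=m^2$ and $J=\lfloor\log_2m\rfloor$. Let $G\in\mathbb R^{t\times m}$ have the $t$ vectors $g$ as its rows, and let $A=GG^\top$.

Given $G$, the matrix whose rows are the $t$ vectors $\zeta$ has independent $\mathcal N(0,I+\tau^2A)$ columns, in any orthonormal basis. In a basis containing $u$, passing to $\zeta^u$ replaces one column by $Gb$. That column is conditionally independent of the others. It therefore suffices to show that the law of $Gb$ given $G$ is close to $\mathcal N(0,I+\tau^2A)$, on average over $G$.

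**The law of $\Gamma$.** Draw $H=[h_1,\dots,h_J]\in\mathbb R^{m\times J}$ with density proportional to
$$\det(I+H^\top H)^{-t/2}\exp\Big(-\frac12\sum_{j=1}^Jj\|h_j\|^2\Big),$$
and set $\Gamma=(I+HH^\top)^{-1}$. The determinant cancels the normalizing factor in the density of $G$ given $H$. The joint density is thus proportional to
$$\exp\Big(-\frac12\|G\|_F^2-\frac12\sum_jh_j^\top(jI+G^\top G)h_j\Big).$$
Given $G$, the vectors $h_j$ are therefore independent, with laws $\mathcal N(0,(jI+G^\top G)^{-1})$. Define
$$h_+=\sum_{j\text{ odd}}\binom Jj^{1/2}h_j,\qquad h_-=\sum_{j\text{ even}}\binom Jj^{1/2}h_j,$$
with sums over $j\in[J]$. Given $G$, these are independent centered Gaussians with covariances $C_\pm\preceq2^JI\preceq mI$.

**The law of $b$.** We want to add the covariance $C_+$ and subtract $C_-$. Let $\varphi$ be the density of $\mathcal N(0,\tau^2I_m)$, and consider the signed function
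$$F_H(b)=\varphi(b-h_+)\,\cos\!\big(\langle b-h_+,h_-\rangle/\tau^2\big)\,e^{\|h_-\|^2/(2\tau^2)}.$$
Its Fourier transform is
$$\int e^{\mathrm i\langle\omega,b\rangle}F_H(b)\,db=e^{\mathrm i\langle\omega,h_+\rangle-\tau^2\|\omega\|^2/2}\cosh\langle\omega,h_-\rangle.\tag{3}$$
In particular, $F_H$ integrates to one. Given $H$, we draw $b$ from the normalized positive part of $F_H$. This density differs from $F_H$ in $L^1$ by twice the mass of the negative part.

Put $\alpha=\|h_-\|/\tau$. The mass of the negative part is at most
$$e^{\alpha^2/2}\,\mathbb P\big[\alpha|\mathcal N(0,1)|>\pi/2\big]\le2e^{\alpha^2/2-1/\alpha^2}.$$
Given $G$, the variable $\alpha^2$ is stochastically dominated by $\chi^2_m/m^3$. Hence $\mathbb E[e^{\alpha^2}\mid G]=O(1)$ and $\mathbb E[e^{-2/\alpha^2}\mid G]=e^{-\Omega(m)}$. By Cauchy–Schwarz, the density of $b$ given $G$ is within $e^{-\Omega(m)}$ in $L^1$ of $\mathbb E[F_H\mid G]$.

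The first of these moment bounds also justifies averaging (3) over $H$. The average is
$$\exp\Big(-\frac12\omega^\top(\tau^2I+C_+-C_-)\omega\Big).$$
So, given $G$, the law of $b$ is within $e^{-\Omega(m)}$ of $\mathcal N(0,\tau^2I+C_+-C_-)$.

**The law of $Gb$.** Under this Gaussian law, $Gb$ has covariance
$$\tau^2A+\sum_{j=1}^J(-1)^{j+1}\binom JjA(jI+A)^{-1}=\tau^2A+I-E,\qquad E=\prod_{j=1}^Jj\,(jI+A)^{-1}.$$
The equality is the partial fraction identity
$$\sum_{j=0}^J(-1)^j\binom Jj\frac{\lambda}{\lambda+j}=\prod_{j=1}^J\frac{j}{\lambda+j}.$$

The matrix $\Gamma$ acts as the identity on the orthogonal complement of the $h_j$. Hence $A$ dominates a standard $t\times t$ Wishart matrix with $m-J$ degrees of freedom. Since $t\le\sqrt m$, we have $A\succeq(m/4)I$ except with probability $e^{-\Omega(m)}$. On this event,
$$\|E\|_F\le\sqrt t\,(4J/m)^J=m^{-\Omega(\log m)},$$
which is negligible. Since $\tau^2A+I\succeq I$, Pinsker's inequality bounds the TV distance between the two Gaussians by $O(\|E\|_F)$. This proves the main claim.

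**Regularity.** The Gaussian approximation to $b$ has covariance at most $2m^4I$, so $\|b\|\le m^3$ except with negligible probability. Given $H$, the component of $b$ orthogonal to the $h_j$ is exactly Gaussian with variance $\tau^2$ in each direction. Thus $b^\top\Gamma b$ dominates $\tau^2\chi^2_{m-J}$. Finally, $\|B\|=O(m^2\sqrt K)\le K^2$ except with probability $e^{-\Omega(K)}$.

**Sampling.** Propose $H=OH'$, where $O\in\mathbb R^{m\times(m-t)}$ is a uniform isometry and the columns of $H'$ are independent $\mathcal N(0,I_{m-t}/j)$. By the Wishart density formula, the proposal has the target density with $\det(H^\top H)$ in place of $\det(I+H^\top H)$. Accept it with probability $\det(I+(H^\top H)^{-1})^{-t/2}$, whose mean is $1-O(tJ^2/m)$.

For $b$, propose from $\mathcal N(h_+,\tau^2I)$ and accept with probability equal to the positive part of the cosine. Its mean is at least $1/4$, because $\max(\cos,0)\ge\frac12(\cos+\cos^2)$. Stopping each procedure after $\nu^2$ trials causes negligible error. $\square$

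### A.4 Proofs of Lemmas 5.4 and 5.5

For Lemma 5.4, write a unit vector as $v=v_U+v_\perp$. Then
$$\operatorname{Var}\langle v,x\rangle=\|v_\perp\|^2+\operatorname{Var}\langle v,Mg\rangle.$$
If $\|v_\perp\|\ge1/\Lambda$, this is at least $\Lambda^{-2}$. Otherwise the standard deviation is at least
$$K^{-3}\|v_U\|-K^3\|v_\perp\|\ge\tfrac14K^{-3}\ge\Lambda^{-1}.$$
For the upper bound, $\Lambda^2(K^6+1)\le32K^{18}\le d$. $\square$

For Lemma 5.5, convergence of $y/\rho$ follows from $\|b_0\|^2/m\to1$. Give the learner all vectors $g_0$ of the new task and the noiseless values of its first $t-1$ labels. Let $g^\perp$ be the component of the last $g_0$ orthogonal to the others.

The withheld label is conditionally Gaussian with variance at least $\rho^2\|g^\perp\|^2/m$. Since $\|g^\perp\|^2\sim\chi^2_{m-t+1}$, this is $(1-o(1))\rho^2$ with probability $1-o(1)$. An interval of length $2\lambda\rho$ has the largest Gaussian mass when it is centered at the mean, which gives the prediction bound. Finally, $\mathbb E\|P\bar u\|^2\le t/m$. $\square$

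## B Proof of Theorem 2

**The instance.** Let $k=k_0$. Take $k$ blocks $\mathbb R^D$, and draw for each an independent parity key for messages of length $2m$. The regression vectors are the decryption vectors, $w_j=u_j$. They are orthonormal.

A task draws $b_0\sim\mathcal N(0,I_m)$, an independent mask $(\Gamma_j,b_j,B_j)$ on each block, and a uniform ordering of the blocks. It visits the blocks in that order. Block $j$ is *active* if no earlier block produced a clean ciphertext. An active block encrypts $(b_0,-b_j)$, and an inactive block encrypts zero. This gives $\Phi_j$ and $\psi_j$. The component $i$ of the task is the first block with a clean ciphertext.

Each example draws independent $g_0\sim\mathcal N(0,I_m)$, $g_j\sim\mathcal N(0,\Gamma_j)$ and $g'_j\sim\mathcal N(0,1)$, and sets
$$x_j=\Phi_j\begin{pmatrix}g_0\\ g_j\end{pmatrix}+m\,g'_j\,\psi_j+\begin{cases}\zeta_j^{u_j}&\text{if $j$ is active,}\\ \zeta_j&\text{otherwise.}\end{cases}$$
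The covariate is $\Lambda x$, padded as before, and the label is $\langle w_i,\Lambda x\rangle+\xi$.

We condition on the event that $m/2\le\|b_0\|^2\le2m$, all masks and ciphertexts are regular, and some ciphertext is clean. It fails with probability $O(2^{-2\nu})$. By Lemma 5.2(1) and symmetry, $p_i=1/k$. Put $\rho=\Lambda\sqrt m\ge d^{1/4}$.

**Separation.** Block $i$ is active and clean, so
$$\langle u_i,x\rangle\approx\langle b_0,g_0\rangle.\tag{4}$$
This gives $\|w_i\|_\Sigma\le2\rho$.

Let $j\ne i$. If block $j$ is not clean, Lemma 5.2(3) shows that $g'_j$ has a coefficient of size at least $m$ in $\langle u_i-u_j,x\rangle$. If it is clean, then it is inactive and encrypts zero. In that case the coefficient of $g_0$ is $b_0$, up to negligible error. In both cases $\|w_i-w_j\|_\Sigma\ge\rho/2$.

**The condition number.** We have $x=Mg+\Pi z$ with $\|M\|=O(K^2)$, where $U$ is the span of the active $u_j$. Let $v=\sum_j\alpha_ju_j\in U$ be a unit vector, and let $\alpha'$ collect its coefficients other than $\alpha_i$.

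No active block other than $i$ is clean. The variables $g'_j$ therefore give $\langle v,x\rangle$ a standard deviation of at least $\|\alpha'\|$. If $\|\alpha'\|<K^{-3}$, then by (4) the standard deviation is at least $|\alpha_i|-O(K^2)\|\alpha'\|\ge\frac12$. Lemma 5.4 gives $I\preceq\Sigma\preceq dI$.

**An idealized law.** Fix the keys, and denote them collectively by $\mathbf s$. Using (4), replace the labels by $\Lambda\langle b_0,g_0\rangle+\xi$ and drop the conditioning. This changes the law of a task by at most $2^{-\nu}$.

The resulting task can be generated in the following order. First draw the ordering, $b_0$, all $g_0$ and $g'_j$, and the labels. Then visit the blocks. On reaching block $j$, we already know whether it is active. Draw its $t$ mask examples, namely $(g_j,\zeta_j^{u_j})$ or $(g_j,\zeta_j)$, from their marginal law. If the block is active, draw $b_j$ from its conditional law given these examples. Then encrypt.

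Now make one change: always draw the mask examples from the marginal law of $(g_j,\zeta_j)$, while keeping the same conditional rule for $b_j$. By Lemma 5.3, this has negligible TV cost. Call the resulting law $\mathcal P_{\mathbf s}$.

Under $\mathcal P_{\mathbf s}$, all mask examples can be drawn at the start. Let $\mathcal S$ consist of these examples and the other variables drawn at the start. Its law does not depend on $\mathbf s$. The observed task is a fixed function of $\mathcal S$ and the ciphertexts. Let $\mathcal P_0$ be the law with the same $\mathcal S$ and independent null ciphertexts. It satisfies the hypotheses of Lemma 5.5.

**Pairwise correlations.** Order the slots as they are generated. Under $\mathcal P_{\mathbf s}$, the sign $\sigma$ of slot $e$ is fixed before the uniform vector $a_e$ is drawn. Let $\mu_e^{\mathbf s}\in[-1,1]$ be its conditional mean given $\mathcal S$ and the earlier slots. The likelihood ratio with respect to $\mathcal P_0$ is then
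$$L_{\mathbf s}=\prod_e\big(1+\mu_e^{\mathbf s}\,c_e\,\chi_{s_e}(a_e)\big).$$
This formula holds regardless of how the messages depend on the keys.

For two choices $\mathbf s,\mathbf s'$, the product of their factors at slot $e$ has conditional mean
$$1+\mu_e^{\mathbf s}\mu_e^{\mathbf s'}\,\mathbf 1\{s_e=s'_e\}$$
under $\mathcal P_0$. Let $Q$ be the number of slots with $s_e=s'_e$. Integrating out the slots in reverse order shows that $\mathbb E_0[L_{\mathbf s}L_{\mathbf s'}]$ equals one if $Q=0$, and always lies in $[0,2^Q]$.

There are at most $kK$ slots and at least $2^\nu/(\nu+1)$ possible secrets for each. For independent keys, we conclude that
$$\mathbb E_{\mathbf s,\mathbf s'}\big|\mathbb E_0[L_{\mathbf s}L_{\mathbf s'}]-1\big|\le\mathbb E\,2^Q-1\le\big(1+(\nu+1)2^{-\nu}\big)^{kK}-1\le2^{-2\nu/3}.\tag{5}$$

**Answering queries.** Fix a query $q$, and let $\Delta_{\mathbf s}=\mathbb E_0[(L_{\mathbf s}-1)q]$. By Cauchy–Schwarz and (5),
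$$\mathbb E_{\mathbf s}|\Delta_{\mathbf s}|=\mathbb E_0\Big[q\cdot\mathbb E_{\mathbf s}\big[\operatorname{sign}(\Delta_{\mathbf s})(L_{\mathbf s}-1)\big]\Big]\le2^{-\nu/3}.$$
Add the TV errors above and apply Markov's inequality. The true expectation of $q$ differs from $\mathbb E_0q$ by more than $d^{-C}$ with probability $O(d^C2^{-\nu/3})$ over the keys.

The oracle returns $\mathbb E_0q$ whenever this answer is within tolerance, and the true expectation otherwise. Fix the learner's coins and run it with the answers $\mathbb E_0q$. This produces at most $d^C$ queries, a prediction rule and a rule for $P$, none of which depends on the keys.

Append the query $\mathbf 1\{|\hat y-y|\le\lambda\rho\}$. Since $d^{2C}2^{-\nu/3}=o(1)$, all these answers are within tolerance with probability $1-o(1)$ over the keys. On that event the real run coincides with this run, and Lemma 5.5 gives the prediction bound.

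For the subspace, fix also the vectors $\bar u_1,\dots,\bar u_k$. Inequality (5) used only the randomness of the parity secrets, so the same argument applies to the query $\max_j\|P\bar u_j\|^2$. Averaged over the $\bar u_j$, its expectation under $\mathcal P_0$ is $o(1)$ by Lemma 5.5. Since $\|w_j-\bar u_j\|=o(1)$, the learner is blind. $\square$

## C Proofs of the upper bounds

### C.1 Proof of Proposition 3

Say that $w$ *fits* a task if its mean squared residual on $t_0$ examples is at most $2$. For a task $(i,\Sigma)$, this residual has the law of $(1+\|w-w_i\|_\Sigma^2)\chi^2_{t_0}/t_0$. Choose $t_0=O(\log(k/\epsilon))$ so that $w_i$ fits with probability at least $1-\epsilon/3$, while any fixed $w$ with $\|w-w_i\|^2_\Sigma>3$ fits with probability at most $\epsilon/(3k)$.

Choose a list of $k$ vectors that maximizes the number of training tasks fitted by at least one of them. Sets defined by one quadratic inequality in $d$ parameters have VC dimension $O(d)$ [15]. Their $k$-fold unions have VC dimension $O(dk\log2k)$ [3].

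By uniform convergence, the stated number of tasks ensures that some vector in the list fits a new task with probability at least $1-2\epsilon/3$. Return any such vector. A union bound over the list finishes the proof. $\square$

### C.2 Proof of Proposition 4

We grow a subspace $V$, starting from zero. For a task with regression vector $w$ and covariance $\Sigma$, let $w_V$ minimize $\|w-\cdot\|_\Sigma$ over $V$. Define
$$\mu=\Sigma(w-w_V),\qquad M=\mathbb E\,\mu\mu^\top,\qquad \mathcal E=\mathbb E\|w-w_V\|_\Sigma^2.$$
Since $\mu\perp V$, we have $\mathcal E=\mathbb E\langle\mu,w\rangle$. Hence
$$\mathcal E^2\le\sum_iw_i^\top Mw_i\le k\|M\|.$$

Adding a unit vector $v$ to $V$ lowers $\mathcal E$ by at least $v^\top Mv/\kappa$, as the choice $w_V+\langle\mu,v\rangle v/\kappa$ shows. If $v^\top Mv\ge\|M\|/2$, then $1/\mathcal E$ increases by at least $1/(2k\kappa)$. After $r=\lceil2k\kappa/\epsilon\rceil$ such steps, $\mathcal E\le\epsilon$.

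It remains to find $v$. The residual $y-\langle w_V,x\rangle$ is independent of the projection of $x$ onto $V$. Least squares in $V$ on $t_0\ge2r+2$ examples therefore gives an unbiased estimate $\hat w$ of $w_V$, with
$$\mathbb E\|\hat w-w_V\|_\Sigma^2=\big(1+\|w-w_V\|_\Sigma^2\big)\frac{\dim V}{t_0-\dim V-1}.\tag{6}$$
On one more example, $(y-\langle\hat w,x\rangle)x$ is unbiased for $\mu$ and has second moment $O(d\kappa^2)$. The symmetrized outer product of two independent such estimates from one task is unbiased for $M$.

Average over polynomially many fresh tasks in each step. By Chebyshev's inequality, with probability $0.9$ every step estimates $M$ within $\epsilon^2/(4k)$ in operator norm. As long as $\mathcal E\ge\epsilon$, the top eigenvector of the estimate then satisfies $v^\top Mv\ge\|M\|/2$.

For the new task, run least squares in the final $V$ with $t_0=O(r/\epsilon)$ examples. By (6), the prediction error is $1+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. $\square$
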